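# The Minimax MSE Ratio for Stationary Signals of Unknown Spectrum in White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Eldar and Merhav proposed to judge an estimator by the worst-case ratio between its mean-squared error (MSE) and that of the Wiener filter, which knows the signal covariance. They found the best linear estimator when the eigenvectors of the covariance are known. They then applied it, without a performance guarantee, to a single record of a stationary signal with unknown covariance. We determine how well this last problem can be solved.

Suppose that $n$ samples are observed in independent complex white Gaussian noise of known variance $\sigma^2$, and consider all stationary signals whose Wiener MSE is at least $\varepsilon n\sigma^2$. The minimax ratio of linear estimators over this class is $1/\varepsilon$. We show that the minimax ratio of arbitrary estimators is $(1+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $n$. No smoothness, mixing, or upper bound on the spectrum is assumed. In particular, one estimator has MSE at most $\ln n+O(\ln\ln n)$ times the Wiener MSE, plus $2\sigma^2$, for every stationary signal, and the leading constant cannot be lowered.

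That estimator comes from an existence argument. For strictly stationary signals, we also attain a ratio of $O(\ln(1/\varepsilon))$ by thresholding the singular values of $O(\log n)$ Hankel matrices. For Gaussian signals the minimax ratio has the same order, with a leading constant between $0.298$ and $1$.

## 1 Introduction

The Wiener filter requires the covariance of the signal, which is seldom available. A natural way to price this ignorance is to compare an estimator with the Wiener filter itself, uniformly over a region of uncertainty. Eldar and Merhav developed this competitive approach first for the difference of the two MSEs [2], and then for their ratio [1].

In [1], the minimax ratio linear estimator is derived under the assumption that the eigenvectors of the covariance are known, and that its eigenvalues lie in known intervals. The assumption is motivated by stationary signals, whose Toeplitz covariance is approximately diagonal in the Fourier basis. The examples in [1, Section 5] then treat a harder problem: one noisy record is given, and the signal is known only to be stationary. There the eigenvectors and intervals are estimated from the record, and the result is assessed by simulation. This leaves open what ratio can be guaranteed, by that method or any other.

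For this question the Fourier approximation is inadequate. A single strong sinusoid costs the Wiener filter one unit of noise variance, yet it can leak into all $n$ coordinates of any fixed basis. A general spectrum may contain many such components, arbitrarily strong and arbitrarily close together, along with a continuous part.

The closest earlier results are of three kinds.

- In a *known* orthonormal basis, thresholding comes within a logarithmic factor of the ideal diagonal estimator, and that factor is sharp [3, 4]. Our lower bound adapts the sparse priors of this theory.
- Adaptive versions of the Wiener filter are known for filters of a fixed order [5] and for signals of unknown smoothness [6].
- Deterministic sums of $k$ sinusoids can be denoised at nearly the minimax rate if the frequencies are separated [7]. Without separation, Ostrovskii [9], improving on [8], obtained a total squared error of order $k\log n\,\log^2(ek)\log(en/k)$, for all signals that obey a linear recurrence of order $k$.

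To our knowledge, neither the leading constant nor the order of the minimax ratio over all stationary signals has been determined before.

In this paper we find both, for complex white Gaussian noise that is independent of the signal. If the Wiener MSE is at least a fraction $\varepsilon$ of the noise energy, then the minimax ratio is $(1+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. The lower bound uses only circulant covariances. Thus, to first order, *not knowing the eigenvectors of a Toeplitz covariance costs nothing*. The sharp upper bound is not constructive, so we also give a polynomial-time estimator, which loses a constant factor and requires strict stationarity.

Section 2 defines the problem, and Section 3 evaluates the minimax ratio. The polynomial-time estimator is developed in Section 4. Section 5 compares these results with simpler estimators, including that of [1], and treats filtered signals.

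## 2 Problem Formulation

Vectors and matrices are written in boldface, and $(\cdot)^*$ is the conjugate transpose. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Entropy $H$ and mutual information $I$ are in nats. A *sinusoid* is a vector $\mathbf e(\omega)=(e^{\mathrm i\omega t})_{t=0}^{n-1}$.

We observe

$$\mathbf y=\mathbf x+\mathbf w\in\mathbb C^n,\qquad n\ge2, \tag{1}$$

where $\mathbf x=(x_0,\dots,x_{n-1})$ is a segment of a zero-mean stationary process of finite variance, with covariance $\mathbf C_x$. The noise $\mathbf w$ is circularly symmetric white Gaussian and independent of $\mathbf x$. Its variance is known, so we scale it to one: $\mathbf w\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. These assumptions on the noise are stronger than the second-order assumptions needed for the linear theory of [1].

The Wiener filter $\mathbf C_x(\mathbf I+\mathbf C_x)^{-1}\mathbf y$ has MSE

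$$s=\mathrm{Tr}\left(\mathbf C_x(\mathbf I+\mathbf C_x)^{-1}\right). \tag{2}$$

Fix $0<\varepsilon\le1/e$, and let

$$L=\ln(1/\varepsilon).$$

Our uncertainty region consists of all signals with $s\ge\varepsilon n$. It contains the band model with lower edge $l=\varepsilon/(1-\varepsilon)$ and no upper edge. The minimax ratio is

$$\Gamma(n,\varepsilon)=\inf_{\hat{\mathbf x}}\ \sup_{s\ge\varepsilon n}\ \frac{E\|\hat{\mathbf x}(\mathbf y)-\mathbf x\|^2}{s}, \tag{3}$$

where the infimum is over all measurable estimators. We write $\Gamma_W$, $\Gamma_S$ and $\Gamma_G$ when the supremum is over wide-sense stationary, strictly stationary, and circularly symmetric Gaussian stationary signals, respectively. Then $1\le\Gamma_G\le\Gamma_S\le\Gamma_W$, where the first inequality holds because the Wiener filter is the conditional mean in the Gaussian case.

## 3 The Minimax Ratio

In Section 3.1 we show that a stationary signal is close, on average, to a sum of $s$ sinusoids, and we bound how many well-separated such sums fit in a ball. In Section 3.2 we turn these facts into a bound on the MSE, and prove a matching lower bound.

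### 3.1 Sums of Sinusoids

That $O(s)$ frequencies suffice to represent a given spectrum is an idea of Avron *et al.* [10]. We need the exact count $s$, which follows from an identity of Dereziński, Khanna and Mahoney [11]. We include its short proof.

**Lemma 1.** *Let $\mathbf C_x$ be a positive semidefinite Toeplitz matrix, with $s$ given by (2). There is a random set $S$ of at most $n$ sinusoids such that*

$$E|S|=s,\qquad E\,\mathrm{Tr}\left((\mathbf I-\mathbf P_S)\mathbf C_x\right)=s,$$

*where $\mathbf P_S$ is the orthogonal projection onto the span of $S$.*

*Proof.* By Carathéodory's theorem [12], $\mathbf C_x=\sum_j\mathbf a_j\mathbf a_j^*$ for finitely many multiples $\mathbf a_j$ of sinusoids. Let $D_S$ be the Gram determinant of $\{\mathbf a_j:j\in S\}$, with $D_\emptyset=1$. Choose $S$ with probability proportional to $D_S$. We have

$$\sum_SD_Sz^{|S|}=\det(\mathbf I+z\mathbf C_x),$$

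and the logarithmic derivative at $z=1$ gives $E|S|=s$.

Next, $D_S\|(\mathbf I-\mathbf P_S)\mathbf a_j\|^2$ equals $D_{S\cup\{j\}}$ if $j\notin S$, and zero otherwise. Summing over $j$ and $S$,

$$\sum_SD_S\,\mathrm{Tr}\left((\mathbf I-\mathbf P_S)\mathbf C_x\right)=\sum_S|S|D_S,$$

which proves the second identity. □

For $1\le k<n/2$, let $V_k$ be the set of $\mathbf v\in\mathbb C^n$ whose $(k+1)\times(n-k)$ Hankel matrix $[v_{i+j}]$ has rank at most $k$. Let $V_0=\{\mathbf 0\}$, and let $V_k=\mathbb C^n$ for $n/2\le k\le n$. Each $V_k$ is closed and contains every linear combination of $k$ sinusoids. We use two classical facts.

1. For $1\le k<n/2$, the set $V_k$ is the cone over a secant variety of the rational normal curve. It is an irreducible algebraic set of complex dimension $2k$ and degree $\binom{n-k}{k}$ [13].
2. Let $V\subseteq\mathbb C^n$ be algebraic, of pure dimension $D$ and degree $d$. Divide the $2D$-dimensional volume of $V$ in the ball of center $\mathbf z$ and radius $r$ by $\pi^Dr^{2D}/D!$. The quotient is at most $d$, and it is at least $1$ if $\mathbf z\in V$. Both bounds follow from Lelong's monotonicity theorem [14].

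**Lemma 2.** *Let $1\le k\le n$, and let $N\subset V_k$ have pairwise distances at least $r$. Then a closed ball of radius $jr$ contains at most $\binom nk(1+2j)^{4k}$ points of $N$.*

*Proof.* The open balls of radius $r/2$ around these points are disjoint, and lie in a ball of radius $(j+\frac12)r$. Comparing the volumes of $V_k$ in these balls shows that there are at most $d(1+2j)^{2D}$ points. In all cases $D\le2k$ and $d\le\binom nk$. □

The bound does not depend on the center of the ball. This is what allows spectra of unlimited dynamic range.

### 3.2 Evaluation of the Minimax Ratio

**Theorem 1.** *Let $\mathbf y=\mathbf x+\mathbf w\in\mathbb C^n$, where $n\ge2$, $\mathbf x$ is a segment of a zero-mean stationary process, and $\mathbf w\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is independent of $\mathbf x$. Let $0<\varepsilon\le1/e$ and $L=\ln(1/\varepsilon)$.*

1. *There is an estimator, depending only on $n$ and $\varepsilon$, such that for every wide-sense stationary signal*
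$$E\|\hat{\mathbf x}-\mathbf x\|^2\le\left(L+6\ln(L+2)+38\right)s+2\varepsilon n. \tag{4}$$
*Hence $\Gamma_W\le L+6\ln(L+2)+40$.*
2. *$\Gamma_S\ge L-3\sqrt{L\ln L}-c$ for an absolute constant $c$.*
3. *$\Gamma_G\ge0.298L$ whenever $\varepsilon$ is below an absolute constant.*

*In particular, $\Gamma_W/L$ and $\Gamma_S/L$ tend to $1$ as $\varepsilon\to0$, uniformly in $n$.*

*Proof.* Let $\Lambda=L+6\ln(L+2)+34$, and for $\mathbf x\in\mathbb C^n$ define

$$B(\mathbf x)=\min_{0\le k\le n}\ \min_{\mathbf v\in V_k}\left\{4\|\mathbf x-\mathbf v\|^2+\Lambda k\right\}+2\varepsilon n. \tag{5}$$

There are three steps. We first bound the Bayes risk of every finitely supported prior by $EB(\mathbf x)$. We then deduce that a single estimator has risk at most $B(\mathbf x)$ at every $\mathbf x$, which gives (4). The last step proves the lower bounds.

*Step 1: the Bayes risk.* Bounding risk by local entropy and by mutual information goes back to [15, 16]. To retain the leading constant, we apply the identity of Guo, Shamai and Verdú [17] between two noise levels.

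Let $\mathbf x$ take finitely many values. Let $k$ and $\mathbf v$ be functions of $\mathbf x$ that attain the minimum in (5), and put

$$\bar k=Ek,\qquad b=E\|\mathbf x-\mathbf v\|^2.$$

Let $m(\alpha)$ be the minimum MSE in estimating $\mathbf x$ from $\mathbf y_\alpha=\sqrt\alpha\,\mathbf x+\mathbf w$. The function $m$ is nonincreasing, and for complex noise the identity of [17] reads $\frac{d}{d\alpha}I(\mathbf x;\mathbf y_\alpha)=m(\alpha)$. We will bound the finite quantity

$$G=\sup_{0<\alpha\le1}\alpha\,m(\alpha).$$

Fix $\alpha\in(0,1]$, and let $\eta=1/(2L+4)$. Let $\mathbf y'=\sqrt\eta\,\mathbf y_\alpha+\sqrt{1-\eta}\,\mathbf w'$, where $\mathbf w'$ is an independent copy of $\mathbf w$. Then $(\mathbf x,\mathbf y')$ is distributed as $(\mathbf x,\mathbf y_{\eta\alpha})$, so

$$(1-\eta)\alpha\,m(\alpha)\le\int_{\eta\alpha}^{\alpha}m(u)\,du=I(\mathbf x;\mathbf y_\alpha\mid\mathbf y'). \tag{6}$$

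For $k\ge1$, let $r_k=\sqrt{k/\alpha}$, and let $N_k$ be a maximal subset of $V_k$ with pairwise distances at least $r_k$. Choose $\mathbf q\in N_k$, as a function of $\mathbf x$, with $\|\mathbf q-\mathbf v\|\le r_k$. If $k=0$, take $\mathbf q=\mathbf 0$. By the chain rule,

$$I(\mathbf x;\mathbf y_\alpha\mid\mathbf y')\le H(k)+H(\mathbf q\mid k,\mathbf y')+I(\mathbf x;\mathbf y_\alpha\mid k,\mathbf q). \tag{7}$$

We bound the three terms in turn. Gibbs' inequality, applied with the distribution $\binom nk\varepsilon^k(1+\varepsilon)^{-n}$, gives

$$H(k)\le L\bar k+\varepsilon n-E\ln\binom nk. \tag{8}$$

For the second term, let $\mathbf z=E(\mathbf x\mid\mathbf y')$ and suppose that $k\ge1$. To each point of $N_k$ attach the least positive integer $j$ such that the point is within $jr_k$ of $\mathbf z$, and give it the weight

$$\left[j(j+1)\binom nk(1+2j)^{4k}\right]^{-1}.$$

By Lemma 2, these weights sum to at most $\sum_j1/(j(j+1))=1$. They depend only on $k$ and $\mathbf y'$. Let $j$ now be the integer attached to $\mathbf q$. Since $j(j+1)\le(1+2j)^{2k}$, Gibbs' inequality gives

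$$H(\mathbf q\mid k,\mathbf y')\le E\ln\binom nk+E\left[6k\ln(1+2j)\right],$$

where the event $k=0$ contributes zero.

Put $Z=\alpha\|\mathbf x-\mathbf v\|^2+\alpha\|\mathbf x-\mathbf z\|^2$. The triangle inequality gives

$$1+2j\le5+\frac{2\|\mathbf x-\mathbf v\|}{r_k}+\frac{2\|\mathbf x-\mathbf z\|}{r_k},$$

so $(1+2j)^2\le33(1+Z/k)$ by the Cauchy–Schwarz inequality. For $M\ge1$ and $u\ge0$ we have $\ln(1+u)\le\ln M+u/M$. With $M=3/\eta^2$, this yields

$$6k\ln(1+2j)\le3k\ln(99/\eta^2)+\eta^2Z.$$

Moreover, $EZ\le b+\alpha\,m(\eta\alpha)\le b+G/\eta$. Therefore

$$H(\mathbf q\mid k,\mathbf y')\le E\ln\binom nk+3\bar k\ln(99/\eta^2)+\eta^2b+\eta G. \tag{9}$$

The third term in (7) is at most the mean divergence of $\mathcal{CN}(\sqrt\alpha\,\mathbf x,\mathbf I)$ from $\mathcal{CN}(\sqrt\alpha\,\mathbf q,\mathbf I)$. Thus

$$I(\mathbf x;\mathbf y_\alpha\mid k,\mathbf q)\le\alpha E\|\mathbf x-\mathbf q\|^2\le2b+2\bar k. \tag{10}$$

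Combine (6)–(10), take the supremum over $\alpha$, and move $\eta G$ to the left. Since $1-2\eta=(L+1)/(L+2)$ and $3\ln(99/\eta^2)\le6\ln(L+2)+18$, we obtain

$$\frac{L+1}{L+2}\,G\le\left(L+6\ln(L+2)+20\right)\bar k+(2+\eta^2)b+\varepsilon n.$$

For $L\ge1$ we have $(L+2)/(L+1)\le3/2$ and $L+6\ln(L+2)+20\le14(L+1)$. Hence

$$m(1)\le G\le\Lambda\bar k+4b+2\varepsilon n=EB(\mathbf x). \tag{11}$$

*Step 2: a single estimator.* For deterministic $\mathbf x$, let $R(\hat{\mathbf x},\mathbf x)=E\|\hat{\mathbf x}(\mathbf x+\mathbf w)-\mathbf x\|^2$. Fix $\delta>0$ and a finite set $T\subset\mathbb C^n$ that contains $\mathbf 0$.

Consider the vectors in $\mathbb R^T$ that dominate $(R(\hat{\mathbf x},\mathbf x)-B(\mathbf x))_{\mathbf x\in T}$ coordinatewise for some estimator. They form a convex set, because the loss is convex. Suppose this set missed the open orthant in which all coordinates are below $\delta$. A separating hyperplane would then give a prior on $T$ with Bayes risk at least $EB(\mathbf x)+\delta$, contrary to (11). So some estimator has $R\le B+\delta$ on $T$.

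Now regard estimators as elements of the Hilbert space with squared norm $R(\hat{\mathbf x},\mathbf 0)$. The sets

$$K(\mathbf x,\delta)=\{\hat{\mathbf x}:R(\hat{\mathbf x},\mathbf x)\le B(\mathbf x)+\delta\}$$

are convex. They are closed by Fatou's lemma, since the laws of $\mathbf x+\mathbf w$ are mutually absolutely continuous. We have just shown that they have the finite intersection property. The set $K(\mathbf 0,1)$ is bounded, and hence weakly compact. So the sets have a common element, which satisfies $R(\hat{\mathbf x},\mathbf x)\le B(\mathbf x)$ for all $\mathbf x$.

Let $\mathbf x$ be wide-sense stationary, and draw $S$ as in Lemma 1, independently of $\mathbf x$. Taking $k=|S|$ and $\mathbf v=\mathbf P_S\mathbf x$ in (5) gives

$$EB(\mathbf x)\le(4+\Lambda)s+2\varepsilon n,$$

which proves (4).

*Step 3: the lower bounds.* Let $\xi$ be a circularly symmetric random variable of finite variance, and let $\xi_0,\dots,\xi_{n-1}$ be independent copies of it. Let $(z_t)$ be an independent white $\mathcal{CN}(0,1)$ process. For $\boldsymbol\beta\in\{0,1\}^n$ define

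$$x_t=\frac1{\sqrt n}\sum_{j=0}^{n-1}\beta_j\xi_je^{2\pi\mathrm ijt/n}+\sqrt l\,z_t,\qquad l=\frac{\varepsilon}{1-\varepsilon}. \tag{12}$$

This process is strictly stationary, and it is Gaussian if $\xi$ is. Its covariance is circulant, with eigenvalues $l+\beta_jE|\xi|^2$. Hence $\varepsilon n\le s\le\varepsilon n+\sum_j\beta_j$.

Draw the $\beta_j$ independently, equal to $1$ with probability $p=\varepsilon L\le1/e$. An estimator with worst-case ratio $\gamma$ then has average MSE at most $\gamma n(\varepsilon+p)$.

To bound this average from below, reveal all the $\xi_j$ and $z_t$ to the estimator, and pass to the Fourier basis. What remains is $n$ independent problems of estimating $\beta\xi$ from $\beta\xi+w$, with $\xi$ known. If $\hat\beta$ is the posterior mean of $\beta$, each has Bayes risk

$$E\left[|\xi|^2\hat\beta(1-\hat\beta)\right]=p\,E\left[|\xi|^2(1-\hat\beta)\mid\beta=1\right].$$

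When $\beta=1$, the posterior odds are $\frac p{1-p}\exp(|\xi|^2+2\,\mathrm{Re}(\xi^*w))$. Since $p/(1-p)\le2Le^{-L}$, we conclude that

$$\gamma\ge\frac L{L+1}\,E\left[\frac{|\xi|^2}{1+2L\exp\left(|\xi|^2+2\,\mathrm{Re}(\xi^*w)-L\right)}\right]. \tag{13}$$

The right side does not depend on $n$.

For part 2 we may assume that $L$ is large. Let $|\xi|^2=L-3\sqrt{L\ln L}$ be constant. With probability at least $1-1/L$ we have $\mathrm{Re}(\xi^*w)\le\sqrt{L\ln L}$, and the exponent in (13) is then at most $-\sqrt{L\ln L}$. Hence $\gamma\ge(1-O(1/L))|\xi|^2$, as required.

For part 3, let $\xi=\sqrt{L/u}\,\zeta$, where $\zeta\sim\mathcal{CN}(0,1)$ and $u>0$ is fixed. By dominated convergence, the right side of (13), divided by $L$, tends to

$$\frac1uE\left[|\zeta|^2\,1\{|\zeta|^2<u\}\right]=\frac{1-(1+u)e^{-u}}u.$$

At $u=1.8$ this exceeds $0.298$. □

The bound (4) holds even outside the uncertainty region. For $n\ge3$, the choice $\varepsilon=1/n$ therefore gives an estimator that needs no information about the spectrum and satisfies

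$$E\|\hat{\mathbf x}-\mathbf x\|^2\le\left(\ln n+O(\ln\ln n)\right)s+2$$

for every stationary signal. By part 2, $\ln n$ cannot be replaced by $(1-\delta)\ln n$ for any fixed $\delta>0$, whatever constant replaces the $2$.

Theorem 1 determines the order of $\Gamma_G$. We have not determined its leading constant.

## 4 An Alternative Estimator Computable in Polynomial Time

We now construct an explicit estimator, of the type used in singular spectrum analysis [18]. Denoising a Hankel matrix gives good estimates only near the middle of its window. As in [9], we therefore use windows that shrink toward the ends of the record. Bounding each window separately would cost an extra logarithmic factor. We avoid this by showing that, for a strictly stationary signal, the biases at the different scales form a telescoping sum.

For $\mathbf z\in\mathbb C^{2\tau-1}$, let

$$\mathcal H(\mathbf z)=\tau^{-1/2}[z_{i+j}]_{i,j=0}^{\tau-1}.$$

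Put $\rho=\sqrt{2L}$ and

$$g(u)=\max\{0,\min\{u,2\rho-u\}\},\qquad u\ge0.$$

For a matrix $\mathbf Y$, let $g(\mathbf Y)$ be obtained by applying $g$ to its singular values. Our matrix estimate is

$$\widehat{\mathbf X}=\mathbf Y-g(\mathbf Y). \tag{14}$$

This is firm shrinkage [19] of the singular values: those below $\rho$ are removed, and those above $2\rho$ are unchanged.

We will use the known inequality [20]

$$\|g(\mathbf Y)-g(\mathbf Y')\|_F\le\|\mathbf Y-\mathbf Y'\|_F. \tag{15}$$

To verify it, extend $g$ to an odd 1-Lipschitz function. For Hermitian matrices $\mathbf A$, $\mathbf A'$ with orthonormal eigenpairs $(\lambda_i,\mathbf u_i)$, $(\lambda_j',\mathbf u_j')$,

$$\|g(\mathbf A)-g(\mathbf A')\|_F^2=\sum_{i,j}|g(\lambda_i)-g(\lambda_j')|^2|\mathbf u_i^*\mathbf u_j'|^2\le\|\mathbf A-\mathbf A'\|_F^2.$$

Applying this to the Hermitian dilations of $\mathbf Y$ and $\mathbf Y'$ gives (15).

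The next proposition shows that a large singular value of the signal costs only a constant, with no factor $L$.

**Proposition 1.** *Let $\mathbf Y=\mathbf X+\mathcal H(\mathbf w)$, where $\mathbf X$ is a fixed $\tau\times\tau$ matrix and $\mathbf w\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. Split the singular value decomposition of $\mathbf X$ as $\mathbf X_++\mathbf X_-$, where $\mathbf X_+$ contains the $r$ singular values that are at least $2\rho$. Then*

$$E\|\widehat{\mathbf X}-\mathbf X\|_F^2\le16r+16\tau\varepsilon+2\|\mathbf X_-\|_F^2.$$

*Proof.* Obtain $\mathbf w'$ from $\mathbf w$ by clipping the moduli of its unitary discrete Fourier coefficients at $\sqrt L$. Let $\mathbf w''=\mathbf w-\mathbf w'$, and write $\mathbf W,\mathbf W',\mathbf W''$ for the images of $\mathbf w,\mathbf w',\mathbf w''$ under $\mathcal H$.

The matrix $\sqrt\tau\,\mathbf W'$ is a submatrix of $[w'_{(i+j)\bmod(2\tau-1)}]$. The singular values of the latter are $\sqrt{2\tau-1}$ times the moduli of the Fourier coefficients of $\mathbf w'$. Hence $\|\mathbf W'\|\le\rho$. The squared moduli of the Fourier coefficients of $\mathbf w$ are standard exponential variables, so

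$$E\|\mathbf W''\|_F^2\le E\|\mathbf w''\|^2\le(2\tau-1)\int_L^\infty(u-L)e^{-u}du\le2\tau\varepsilon.$$

Let $\mathbf P$ and $\mathbf Q$ project onto the ranges of $\mathbf X_+$ and $\mathbf X_+^*$, and set $\mathbf W_0=(\mathbf I-\mathbf P)\mathbf W'(\mathbf I-\mathbf Q)$. The matrices $\mathbf X_+$ and $\mathbf W_0$ have orthogonal column spaces and orthogonal row spaces, and $\|\mathbf W_0\|\le\rho$. It follows that $g(\mathbf X_++\mathbf W_0)=\mathbf W_0$, and therefore

$$\widehat{\mathbf X}-\mathbf X=(\mathbf W-\mathbf W_0)+g(\mathbf X_++\mathbf W_0)-g(\mathbf X+\mathbf W).$$

By (15),

$$\|\widehat{\mathbf X}-\mathbf X\|_F^2\le\left(2\|\mathbf W-\mathbf W_0\|_F+\|\mathbf X_-\|_F\right)^2\le8\|\mathbf W-\mathbf W_0\|_F^2+2\|\mathbf X_-\|_F^2.$$

Finally, we have the orthogonal decomposition

$$\mathbf W-\mathbf W_0=\mathbf P\mathbf W+(\mathbf I-\mathbf P)\mathbf W\mathbf Q+(\mathbf I-\mathbf P)\mathbf W''(\mathbf I-\mathbf Q).$$

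Every row and every column of $\mathbf W$ has covariance $\mathbf I/\tau$, so $E\|\mathbf P\mathbf W\|_F^2=E\|\mathbf W\mathbf Q\|_F^2=r$. Hence $E\|\mathbf W-\mathbf W_0\|_F^2\le2r+2\tau\varepsilon$, and the result follows. □

To control $r$ and $\mathbf X_-$, define

$$f(u)=\frac u{u+8L},\qquad F(\mathbf M)=\mathrm{Tr}\,f(\mathbf M\mathbf M^*)=\mathrm{Tr}\,f(\mathbf M^*\mathbf M).$$

**Proposition 2.** *Let $(x_t)$ be strictly stationary, with zero mean and finite variance. Let $\mathbf X_\tau=\mathcal H(x_0,\dots,x_{2\tau-2})$ and $\Phi(\tau)=EF(\mathbf X_\tau)$. Define $r$ and $\mathbf X_-$ from $\mathbf X_\tau$ as in Proposition 1. Then*

1. *$\Phi(\tau)\le\min\{\tau,s\}$ for $\tau\le n$;*
2. *$Er\le2\Phi(\tau)$;*
3. *$E\|\mathbf X_-\|_F^2\le48L\left(\Phi(2\tau)-\Phi(\tau)\right)$.*

*Proof.* The matrix $\mathbf C_\tau=E\,\mathbf X_\tau\mathbf X_\tau^*$ is the leading $\tau\times\tau$ submatrix of $\mathbf C_x$. Since $\mathrm{Tr}\,f$ is concave on positive semidefinite matrices, $\Phi(\tau)\le\mathrm{Tr}\,f(\mathbf C_\tau)$. Part 1 now follows from $f(u)\le u/(1+u)$ and eigenvalue interlacing. Part 2 holds because $f(u)\ge\frac12$ for $u\ge4\rho^2=8L$.

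For part 3, split a matrix into column blocks, $\mathbf M=[\mathbf M_1\ \mathbf M_2]$. Then $\mathbf M\mathbf M^*$ is the average of $2\mathbf M_1\mathbf M_1^*$ and $2\mathbf M_2\mathbf M_2^*$, so by concavity

$$F(\mathbf M)\ge\tfrac12F(\sqrt2\,\mathbf M_1)+\tfrac12F(\sqrt2\,\mathbf M_2).$$

The same holds for row blocks. By strict stationarity, each of the four $\tau\times\tau$ blocks of $\mathbf X_{2\tau}$ is distributed as $\mathbf X_\tau/\sqrt2$. Splitting first by columns and then by rows, we obtain

$$\Phi(2\tau)\ge EF(\sqrt2\,\mathbf X_\tau). \tag{16}$$

The difference

$$f(2u)-f(u)=\frac{8Lu}{(2u+8L)(u+8L)}$$

is nonnegative, and is at least $u/(48L)$ when $u\le8L$. Thus $\|\mathbf X_-\|_F^2\le48L\,(F(\sqrt2\,\mathbf X_\tau)-F(\mathbf X_\tau))$, and (16) completes the proof. □

We can now define the estimator. For each index $0\le t<n$, proceed as follows.

1. Let $d=\min\{t+1,n-t\}$, and let $\tau$ be the largest power of two not exceeding $\max\{1,d/2\}$.
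2. Let $t_0$ be a multiple of $\tau$ nearest to $t$. Apply (14) to $\mathbf Y=\mathcal H(y_{t_0-\tau+1},\dots,y_{t_0+\tau-1})$.
3. Let $\hat x_t$ be $\sqrt\tau$ times the average of $\widehat{\mathbf X}$ along the antidiagonal on which $y_t$ appears in $\mathbf Y$.

The window lies inside the record. Indeed, it is $\{t\}$ if $\tau=1$, and otherwise its indices are within $3\tau/2-1\le d-1$ of $t$. Also $2\tau\le n$ and $d<4\tau$. For a given $\tau$, the centers $t_0$ therefore lie in two intervals of length less than $5\tau$, so at most ten windows of each size are used.

The antidiagonal in step 3 has $\tau-|t-t_0|\ge\tau/2$ entries. By the Cauchy–Schwarz inequality, the total squared error of the samples assigned to one window is at most $2\|\widehat{\mathbf X}-\mathbf X\|_F^2$. Here $\mathbf X$ is the matrix of the signal in that window, which is distributed as $\mathbf X_\tau$ and is independent of the noise. Propositions 1 and 2 give

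$$E\|\hat{\mathbf x}-\mathbf x\|^2\le20\sum_\tau\left[32\Phi(\tau)+16\tau\varepsilon+96L\left(\Phi(2\tau)-\Phi(\tau)\right)\right], \tag{17}$$

where $\tau$ runs over the powers of two from $1$ to $n/2$.

The differences in (17) telescope to at most $s$, and $\sum_\tau\tau\le n$. In $\sum_\tau\Phi(\tau)$, the terms with $\tau\le\varepsilon n$ total at most $2\varepsilon n$. There are at most $L/\ln2$ other terms, each at most $s$. Substituting these bounds into (17) proves the following.

**Theorem 2.** *Let $\mathbf y=\mathbf x+\mathbf w\in\mathbb C^n$, where $n\ge2$, $\mathbf x$ is a segment of a zero-mean strictly stationary process of finite variance, and $\mathbf w\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is independent of $\mathbf x$. For $0<\varepsilon\le1/e$, the estimator above satisfies*

$$E\|\hat{\mathbf x}-\mathbf x\|^2\le3000\left(s\ln(1/\varepsilon)+\varepsilon n\right).$$

*It uses at most ten singular value decompositions of size $\tau\times\tau$ for each power of two $\tau\le n/2$.*

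With the usual cubic cost per decomposition, this is $O(n^3)$ operations. By Theorem 1 and $\Gamma_G\ge1$, the worst-case ratio of this estimator is within an absolute factor of both $\Gamma_S$ and $\Gamma_G$. We have not tried to optimize that factor.

## 5 Examples

We first compare Theorems 1 and 2 with three simpler approaches to the model (1), and then consider a filtered signal.

**Linear estimators.** Let $\hat{\mathbf x}=\mathbf G\mathbf y$. If $\mathbf G\ne\mathbf I$, then white signals of growing variance make the MSE unbounded, while $s\le n$. If $\mathbf G=\mathbf I$, the ratio is $n/s$, which equals $1/\varepsilon$ at $\mathbf C_x=l\mathbf I$. The linear minimax ratio is therefore exactly $1/\varepsilon$, for all three signal classes. Dropping linearity replaces this ratio by its logarithm, and no further improvement in order is possible.

**Processing in a fixed basis.** Fix an orthonormal basis $\mathbf u_1,\dots,\mathbf u_n$, for instance the Fourier basis. Suppose that each $\mathbf u_i^*\mathbf x$ is estimated from $\mathbf u_i^*\mathbf y$ alone, by a rule that may be nonlinear and may even depend on $\mathbf C_x$.

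Each $\mathbf u_i^*\mathbf e(\omega)$ is a nonzero trigonometric polynomial, so we can choose $\omega$ at which none of them vanishes. Take a Gaussian signal with

$$\mathbf C_x=l\mathbf I+a\,\mathbf e(\omega)\mathbf e(\omega)^*.$$

As $a\to\infty$, all the variances $c_i=\mathbf u_i^*\mathbf C_x\mathbf u_i$ diverge. The MSE is at least $\sum_ic_i/(1+c_i)$, which tends to $n$, whereas $s\le\varepsilon n+1$. For $\varepsilon=1/n$, the worst-case ratio is thus at least $n/2$, compared with $(1+o(1))\ln n$ in Theorem 1.

**The data-driven estimator of [1].** This estimator is evaluated in [1, Section 5] with $n=10$ and interval parameter $A=4$, and performs well there at low SNR. Its worst-case ratio with these parameters is nevertheless infinite.

To see this, suppose that $\mathbf y$ is large and close in direction to a coordinate vector. The estimated covariance is then close to a large multiple of $\mathbf I$. Since $A\sqrt{2/n}>1$, every interval defined by [1, Eq. (114)] has lower edge zero, and [1, Theorem 2] returns $\hat{\mathbf x}=\mathbf 0$. For white Gaussian signals of growing variance, this event has probability bounded away from zero. The MSE is therefore unbounded, while $s\le n$.

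**A filtered signal.** Finally, let $\mathbf y=\mathbf H\mathbf x+\mathbf w$, where $\mathbf x$ is wide-sense stationary, $\mathbf H$ is known and has full column rank, and $\mathbf w\sim\mathcal{CN}(\mathbf 0,\mathbf C_w)$ is independent of $\mathbf x$ with known $\mathbf C_w>0$. Put $\mathbf J=\mathbf H^*\mathbf C_w^{-1}\mathbf H$. We do not assume that $\mathbf J$ commutes with $\mathbf C_x$.

The statistic $\mathbf J^{-1/2}\mathbf H^*\mathbf C_w^{-1}\mathbf y$ equals $\mathbf J^{1/2}\mathbf x$ plus unit white noise. An invertible linear map preserves the dimension and degree of $V_k$, and the proof of Lemma 1 applies to the vectors $\mathbf J^{1/2}\mathbf a_j$. Hence (4) holds unchanged if the errors of both our estimator and the Wiener filter are measured by $\|\mathbf J^{1/2}(\hat{\mathbf x}-\mathbf x)\|^2$.

For the unweighted error, let $\lambda$ be the least eigenvalue of $\mathbf J$, let $\kappa$ be its condition number, and let $\mathrm{MSE}^o$ be the Wiener MSE. Add independent Gaussian noise to the least-squares estimate so that its error covariance becomes $\mathbf I/\lambda$. Apply Theorem 1, and average over the added noise. Since $\mathbf J\le\kappa\lambda\mathbf I$,

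$$\mathrm{Tr}\left(\mathbf C_x(\mathbf I+\lambda\mathbf C_x)^{-1}\right)\le\kappa\,\mathrm{Tr}\left(\mathbf C_x(\mathbf I+\kappa\lambda\mathbf C_x)^{-1}\right)\le\kappa\,\mathrm{MSE}^o,$$

and therefore

$$E\|\hat{\mathbf x}-\mathbf x\|^2\le\kappa\left(L+6\ln(L+2)+38\right)\mathrm{MSE}^o+2\varepsilon n/\lambda.$$

A factor of order $\kappa$ cannot be avoided in general. Take $n=2$, $\mathbf H=\mathbf I$, $\mathbf C_w=\mathrm{diag}(1/\kappa,1)$, and the two stationary signals $\mathbf x=(\zeta,\pm\zeta)$ with $\zeta\sim\mathcal{CN}(0,1)$. For either sign, $\mathrm{MSE}^o\le2/\kappa$. Even when $\zeta$ is known, the sign is seen only through noise of unit variance. So for at least one sign, the MSE of any estimator exceeds a positive absolute constant.
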